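# Minimax Optimal Quantization of Two-Layer ReLU Networks: Width-Independent Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantized network should stay close to the trained one on every input, including inputs unlike the training data. Consider two-layer ReLU networks with $m$ neurons, input dimension $d$ and weights of Frobenius norm at most one. Saha, Pilanci and Goldsmith showed that $\log(1/\epsilon)+\frac12\log m+O(1)$ bits per weight give error $\epsilon$ on the whole unit ball. We ask whether the budget must grow with the width, and show that it need not. For all $m\le d^{\log d/\log\log d}$ and every budget of $B>0$ bits per weight, the minimax error is $\min\{\sqrt m,(4^B-1)^{-1/2}\}$ up to absolute constants. The upper bound holds at every width and is attained by a linear-time multilevel rounding scheme. The lower bound combines the Blaschke–Santaló inequality with activation patterns of nearly maximal determinant. It follows that the variation ball has metric entropy $\Theta(d/\epsilon^2)$ in the uniform norm, with no logarithmic factors, down to quasi-polynomially small $\epsilon$. We also show that rounding neurons to a shared codebook does incur a width penalty, and that the lower bound cannot extend to all widths.

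## 1 Introduction

Quantizers for trained models are usually designed to keep the weights accurate, whereas a deployed model is judged by its outputs. For a linear model on the unit ball these goals coincide, since the largest output error equals the Euclidean error of the weights. For a neural network they differ, because the errors of the neurons can add up or cancel.

We study the networks considered by Saha, Pilanci and Goldsmith in the last appendix of [1],

$$f(x)=\sum_{j=1}^m s_j\,(w_j^\top x)_+,\qquad s_j\in\{\pm1\},\qquad \|W\|_F\le1. \tag{NET}$$

Here $W\in\mathbb R^{m\times d}$ has rows $w_j^\top$, and $x$ lies in the Euclidean unit ball $\mathbb B$. The magnitudes of the output weights are absorbed into $W$.

The scheme of [1] quantizes $W$ as one long vector and bounds the output error by $\sqrt m\,\|W-\widetilde W\|_F$. It reaches error $\epsilon$ with $\log(1/\epsilon)+\frac12\log m+O(1)$ bits per weight. That paper proves matching lower bounds for linear models, but none for networks. This suggests the question: *Does a wider network need more bits per weight, and how many does it need?*

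We show that the minimax error with $B$ bits per weight is governed by

$$\Phi(m,B)=\min\Big\{\sqrt m,\ \frac1{\sqrt{4^B-1}}\Big\}.$$

It is $O(\Phi)$ at every width. It is $\Omega(\Phi)$ at every width up to

$$m_*(d)=d^{\log d/\log\log d},$$

which grows faster than any polynomial in $d$. In this range, error $\epsilon\le1$ takes $\log(1/\epsilon)\pm O(1)$ bits per weight.

We formulate the problem in §2, derive the lower bound in §3 and give the algorithms in §4. Very wide networks are treated in §5, and the proofs are in the appendices. Throughout, $d\ge4$, $\log$ is to base 2, and $c,C$ denote positive absolute constants that may change from line to line.

### 1.1 Significance and Related Work

The compression results of [2, 3] concern mean squared error under an input distribution. The uniform guarantees of [1, 4] come from Lipschitz continuity in the weights, which does not account for cancellation between neurons.

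Our problem is equivalent to estimating covering numbers. Ou and Bölcskei [5] determine their logarithm for deep networks up to a multiplicative constant, which leaves the exponent in the decay of the error undetermined. Deng, Shen and Xiong [6] find this exponent for each fixed architecture, with prefactors that depend on the architecture. The sharp rates for shallow networks in [7, 8] have constants that depend on $d$. Our question concerns precisely these prefactors. To our knowledge, no earlier bound is sharp in $m$, $d$ and $B$ simultaneously.

The closest lower bound is due to Li [10], building on [9]. He shows that storing $x\mapsto\|Wx\|_1$ to relative error $\epsilon$ takes $d^2/\epsilon^2$ bits, up to a power of $\log(1/\epsilon)$. His construction uses one part of each row to fix an activation pattern and the rest to carry information. We use the same idea. We work with additive error and replace his concentration and packing steps by a volume argument, which counts all $md$ weights at every precision. We also replace his majority patterns by products of majorities, which avoids a logarithmic loss.

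Sign matrices of low dimension or large margin that approximate Hadamard matrices appear in [11, 12], and our Lemma 3 is in the same spirit. Lemma 2 is a standard volume-sampling calculation [13].

Our algorithm combines stochastic rounding and variable-length coding, as in [15], with the randomized debiasing of Rhee and Glynn [14] and Maurey's sampling [16]. Sampling at several scales is also used in [7]. The new step is a uniform error bound that loses no factor of $m$ or $d$.

## 2 Network Quantization: An Information-Theoretic Perspective

Let $\mathcal F_{m,d}$ be the class (NET), and write $\|g\|_\infty=\sup_{x\in\mathbb B}|g(x)|$. Every network in the class satisfies $\|f\|_\infty\le\sum_j\|w_j\|_2\le\sqrt m$.

### 2.1 Encoders and Decoders

**Definition 1.** An $(m,d,B)$-**network code** consists of an encoder $\mathsf E$ and a decoder $\mathsf D$. The encoder maps each network in $\mathcal F_{m,d}$ to one of at most $2^{mdB}$ messages. The decoder maps each message to a function on $\mathbb B$.

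The budget $B$ may be less than one. Requiring the decoded function to lie in $\mathcal F_{m,d}$ would at most double the error, since each message could be decoded to one of the networks that produce it.

### 2.2 Minimax Error and Threshold Budget

The **minimax error** and the **threshold budget** are

$$\mathcal R(m,d,B)=\inf_{\mathsf E,\mathsf D}\ \sup_{f\in\mathcal F_{m,d}}\|f-\mathsf D(\mathsf E(f))\|_\infty,\qquad B^*(\epsilon)=\inf\{B:\mathcal R(m,d,B)\le\epsilon\}.$$

## 3 Lower Bound for the Minimax Error

Since $|t|=t_++(-t)_+$, it is enough to consider the functions $F_W(x)=\sum_j|w_j^\top x|$. The proof rests on two observations.

1. Near an input $x_i$ at which no neuron changes sign, $F_W$ is linear with gradient $\sum_jS_{ij}w_j$, where $S_{ij}=\operatorname{sign}(w_j^\top x_i)$. A uniform approximation of $F_W$ therefore constrains the matrix $SW$. The map $W\mapsto SW$ expands volume by $|\det S|^d$.
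2. An $n\times n$ sign matrix has $|\det S|^{1/n}\le\sqrt n$. Activation patterns in $\mathbb R^d$ can attain this order even when $n$ is superpolynomial in $d$.

**Definition 2.** A sign matrix $A$ has **margin $\gamma$ in $\mathbb R^d$** if there are unit vectors $x_i,u_j\in\mathbb R^d$ with $A_{ij}\,u_j^\top x_i\ge\gamma>0$ for all $i,j$. If $A$ is $M\times M$ with singular values $\sigma_1\ge\dots\ge\sigma_M$, its **spectral tail** is $\tau_n(A)=M^{-2}\sum_{i\ge n}\sigma_i^2$.

Lemma 1 makes the first observation precise, and Lemmas 2 and 3 give the second. They are proved in Apps. B, C and D.

**Lemma 1.** *Let $S$ be an $n\times n$ sign matrix with margin $\gamma$ in $\mathbb R^d$, and put*

$$\rho_n=\min\Big\{1,\ \gamma\sqrt{\frac{d}{8\ln(4n)}}\Big\}.$$

*Suppose that a set of at most $2^N$ functions approximates $F_W$ within $\epsilon$ in $\|\cdot\|_\infty$, for every $W\in\mathbb R^{n\times d}$ with rows of norm at most 2. Then*

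$$\epsilon\ge\frac{\rho_n^2}{40}\,|\det S|^{1/n}\,2^{-N/(nd)}.$$

**Lemma 2.** *If $\tau_n(A)>0$, then $A$ has an $n\times n$ submatrix $S$ with $|\det S|^{1/n}\ge\sqrt{n\,\tau_n(A)/e}$.*

**Lemma 3.** *Let $k,\ell\ge1$ be integers and let $r\ge4k$ be odd. There is a square sign matrix $A$ with margin $r^{-\ell}$ in dimension $r^\ell$ such that*

$$\tau_n(A)\ge\frac1{60}\min\Big\{1,\frac{\ell}{\sqrt k}\Big\}\qquad\text{for all } n\le\frac1{60\sqrt k}\binom rk.$$

The entries of this matrix are products of $\ell$ majorities. One majority has a fraction of order $k^{-1/2}$ of its Fourier weight above degree $k$. A product of $\sqrt k$ majorities has a constant fraction there, and it is still the sign of an inner product.

**Theorem 1.** *For all $B>0$ and $m\le m_*(d)$,*

$$\mathcal R(m,d,B)\ge c\,\Phi(m,B).$$

*For $m_*(d)<m\le2^{d/5}$, the same bound holds with the additional factor $\big(\log m_*(d)/\log m\big)^3$.*

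The proof is in App. E.

**Remark 1.** The bound also applies to codes with shared randomness that achieve error $\epsilon$ with probability at least $1/2$ for each network. Some value of the seed then succeeds on half the volume of the set $\Omega$ in App. B, which changes only the constant.

## 4 Algorithms for Quantizing Two-Layer Networks

We first show why ordinary rounding does not attain the lower bound. We then give a code that does, and extend it to small budgets. Table 1 compares the guarantees.

| Code | Uniform error | Encoding operations |
|---|---|---|
| Democratic [1] | $O(\sqrt m\,2^{-B})$ | $O(m^2d^2)$ |
| Near-democratic [1] | $O(\sqrt{m\log(md)}\,2^{-B})$ | $O(md\log(md))$ |
| Shared neuron codebook, $B\le d$ (§4.1) | $\Omega(\sqrt{m/d}\,2^{-B})$ | – |
| **MSQ** (§4.2, §4.3) | $O(2^{-B})$ | $O(md)$ |
| **Lower bound**, $m\le m_*(d)$ (§3) | $\Omega(2^{-B})$ | – |

*Table 1: Network codes and the lower bound, for $B\ge1$.*

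### 4.1 Neuron-Wise Quantization

A natural strategy keeps the signs $s_j$ and replaces each row by a nonnegative multiple of a vector from one fixed codebook. Uniform scalar quantization with a scale for each neuron is an example. Every such strategy pays for width, even if the scales are free and the codewords are selected jointly.

**Proposition 1.** *Let $\mathcal C$ be a set of at most $2^{dB}$ unit vectors. There is an $f\in\mathcal F_{m,d}$ with all $s_j=1$ such that every $g(x)=\sum_j\lambda_j(v_j^\top x)_+$ with $\lambda_j\ge0$ and $v_j\in\mathcal C$ satisfies*

$$\|f-g\|_\infty\ge c\sqrt{m/d}\;2^{-Bd/(d-1)}.$$

The proof is in App. F. At an input where all neurons sit at their kinks, every rounding error can only increase the output. Unbiased weights therefore do not give an unbiased network.

### 4.2 Multilevel Stochastic Quantization (MSQ)

**MSQ** corrects this bias by describing a random subset of the neurons more accurately and amplifying their corrections. Its input is a network with $n$ neurons and $\sum_j\|w_j\|_2\le V$, where $V$ is known to the decoder. Fix an integer $b\ge0$, and put $h=2^{-b}V/(n\sqrt d)$ and $\phi_w(x)=(w^\top x)_+$.

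**Choosing the levels.** Draw independent integers $T_1,\dots,T_n\ge0$ with $\mathbb P(T_j\ge i)=2^{-i}$. Repeat the draw until $\sum_jT_j\le2n$.

**Rounding the weights.** For $0\le i\le T_j$, form $w_j^{(i)}$ by rounding each coordinate of $w_j$ to one of its two neighbors in $2^{-i}h\mathbb Z$, with the probabilities that preserve its mean. All roundings are independent.

**Encoding.** Send each $s_j$, and send each $T_j$ in unary. For each integer coordinate $a$ of $w_j^{(0)}/h$, send its sign, the lowest $b$ bits of $|a|$, and $\lfloor|a|/2^b\rfloor$ in unary. For $1\le i\le T_j$, each coordinate of $w_j^{(i)}-w_j^{(i-1)}$ lies in $2^{-i}h\cdot\{-2,\dots,2\}$ and is sent in three bits.

**Reconstructing the network.** The decoder returns

$$\tilde f=\sum_{j=1}^n s_j\Big[\phi_{w_j^{(0)}}+\sum_{i=1}^{T_j}2^i\big(\phi_{w_j^{(i)}}-\phi_{w_j^{(i-1)}}\big)\Big]. \tag{1}$$

This is a two-layer ReLU network with at most $3n$ neurons.

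**Theorem 2.** *MSQ uses at most $nd(b+12)$ bits and $O(nd)$ expected arithmetic operations. For every input network,*

$$\mathbb E\|f-\tilde f\|_\infty\le C\,2^{-b}\,V/\sqrt n.$$

The proof is in App. G. The decoder is deterministic, so every network has a message that attains this bound. Selecting such a message gives a code in the sense of Definition 1.

### 4.3 MSQ with Subsampling

For small budgets we first reduce the number of neurons. Let $V_0=\sum_j\|w_j\|_2$, and let $\bar w_j=w_j/\|w_j\|_2$ for each nonzero row. Draw $J_1,\dots,J_n$ independently with $\mathbb P(J_l=j)=\|w_j\|_2/V_0$, and apply MSQ to

$$f_n=\frac{V_0}{n}\sum_{l=1}^n s_{J_l}\,\phi_{\bar w_{J_l}}. \tag{2}$$

If $V_0=0$, take $f_n=0$.

**Theorem 3.** *For all $m\ge1$ and $B>0$, we have $\mathcal R(m,d,B)\le C\,\Phi(m,B)$.*

Together, Theorems 1 and 3 determine the threshold budget.

**Corollary 1.** *For $m\le m_*(d)$ and $0<\epsilon\le c\sqrt m$,*

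$$\tfrac12\log\big(1+c/\epsilon^2\big)\le B^*(\epsilon)\le\tfrac12\log\big(1+C/\epsilon^2\big).$$

*The upper bound holds for every $m$.*

They also apply to networks of unlimited width. The **variation ball** $\mathcal V_d$ is the closed convex hull of $\{\pm\phi_u:\|u\|_2=1\}$. Let $\mathcal N(\mathcal V_d,\epsilon)$ be its covering number in $\|\cdot\|_\infty$.

**Corollary 2.** *For $m_*(d)^{-1/2}\le\epsilon\le c$,*

$$c\,d/\epsilon^2\le\log\mathcal N(\mathcal V_d,\epsilon)\le C\,d/\epsilon^2.$$

*The upper bound holds for all $0<\epsilon\le1$.*

These three results are proved in App. H.

## 5 Very Wide Networks

Some restriction on the width is necessary in Theorem 1. For very large $m$, the total budget is enough to store a polynomial of high degree, and this polynomial can absorb most of the error.

**Theorem 4.** *For $2\le m\le2^d$,*

$$\mathcal R(m,d,1)\le C\,\frac{\sqrt d\,\log^2d}{\log m}.$$

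The proof is in App. I. For example, when $\log m=d^\alpha$ with $\frac12<\alpha\le1$, one bit per weight gives an error that tends to zero as $d\to\infty$.

## 6 Conclusions

The precision needed to preserve a two-layer ReLU network on all inputs does not grow with its width. Up to width $d^{\log d/\log\log d}$, we determined the minimax error within absolute constants at every budget, and attained it with a linear-time encoder. The constants have not been optimized.

For larger widths, up to $2^{d/5}$, our bounds determine $B^*(\epsilon)$ for $\epsilon\le1$ only to within $O(\log\log m)$ bits. We have not located the width at which $\Phi$ stops being the correct order. It lies between $d^{\log d/\log\log d}$ and $2^{d^{1/2+o(1)}}$.

## Appendix A. Notation and standard facts

We write $\omega$ for the volume of $\mathbb B$, and $\eta_1,\eta_2,\dots$ for independent uniform signs. Facts (F1)–(F4) are in [17, Chs. 4, 6, 8].

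- **(F1) Symmetrization.** Independent integrable random functions $X_j$ satisfy $\mathbb E\|\sum_j(X_j-\mathbb EX_j)\|_\infty\le2\,\mathbb E\|\sum_j\eta_jX_j\|_\infty$.
- **(F2) Dudley's bound.** If $\mathcal T\subset\mathbb R^n$ lies in the centered ball of radius $R$, then $\mathbb E\sup_{t\in\mathcal T}|\sum_j\eta_jt_j|\le C\int_0^R\sqrt{\ln(2\mathcal N(\mathcal T,\delta))}\,d\delta$, with covering numbers in $\ell_2$.
- **(F3) VC classes.** For any probability measure $\mu$ and $0<\delta\le1$, a set system of VC dimension at most $v$ has a $\delta$-cover in $L^2(\mu)$ of size at most $(2/\delta)^{Cv}$.
- **(F4) Random matrices.** An $n\times d$ matrix $G$ with independent mean-zero entries bounded by $a$ satisfies $\mathbb E\|G\|_{op}\le Ca(\sqrt n+\sqrt d)$.
- **(F5) Contraction** [18, Thm. 4.12]. For any vectors $a_j$, we have $\mathbb E\|\sum_j\eta_j\phi_{a_j}\|_\infty\le2\,\mathbb E\|\sum_j\eta_ja_j\|_2$.
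- **(F6) Caps** [19, Lemma 2.2]. If $z$ is uniform on the unit sphere and $\|a\|_2\le1$, then $\mathbb P(|a^\top z|>t)\le2e^{-dt^2/2}$. The same bound follows for $z$ uniform in $\mathbb B$.
- **(F7) Blaschke–Santaló** [20]. An origin-symmetric convex body $Z\subset\mathbb R^d$ and its polar $Z^\circ=\{y:y^\top z\le1\ \forall z\in Z\}$ satisfy $\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\le\omega^2$.

## Appendix B. Proof of Lemma 1: The volume of a quantization cell

Write $\rho=\rho_n$, and let $x_i,u_j$ be as in Definition 2. We may assume $\det S\ne0$. For $a_1,\dots,a_n\in\mathbb B$, define the symmetric convex body

$$Q(a_1,\dots,a_n)=\{z\in\rho\mathbb B:\ |a_l^\top z|\le\gamma/2\ \text{ for all } l\}.$$

By (F6), each constraint removes at most a fraction $2e^{-d\gamma^2/(8\rho^2)}\le1/(2n)$ of $\rho\mathbb B$. Hence $\operatorname{vol}Q\ge\frac12\rho^d\omega$.

**The family of networks.** Let $\Omega$ be the set of matrices $W$ with $w_j\in u_j+Q(x_1,\dots,x_n)$ for every $j$. Then

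$$\operatorname{vol}\Omega\ge2^{-n}\rho^{nd}\omega^n. \tag{3}$$

Every $W\in\Omega$ satisfies $\|w_j\|_2\le2$ and $S_{ij}w_j^\top x_i\ge\gamma/2$. Put $y_i(W)=\sum_jS_{ij}w_j$. Then

$$F_W(x)\ge y_i(W)^\top x\quad\text{for all }x,\text{ with equality at }x=x_i. \tag{4}$$

**One cell.** Let $\Omega_g$ be the set of $W\in\Omega$ for which $F_W$ is within $\epsilon$ of a given function $g$. Suppose it is nonempty, fix $W\in\Omega_g$, and set

$$Z=\tfrac12\,Q(w_1/2,\dots,w_n/2).$$

Each $z\in Z$ satisfies $\|z\|_2\le\frac12$ and $|w_j^\top z|\le\gamma/2$ for all $j$. Thus $S_{ij}w_j^\top(x_i+z)\ge0$ for all $i,j$, and so

$$F_W(x_i+z)=y_i(W)^\top(x_i+z). \tag{5}$$

Take any $W'\in\Omega_g$, and let $\Delta_i=y_i(W')-y_i(W)$. By homogeneity, $|F_{W'}(x)-F_W(x)|\le2\epsilon\|x\|_2$ for all $x\in\mathbb R^d$. Using (4) for $W'$ and (5) for $W$, we get

$$\Delta_i^\top(x_i+z)\le F_{W'}(x_i+z)-F_W(x_i+z)\le3\epsilon.$$

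This step allows the neurons of $W'$ to change sign between $x_i$ and $x_i+z$. We also have $\Delta_i^\top x_i=F_{W'}(x_i)-F_W(x_i)\ge-2\epsilon$. Hence $\Delta_i^\top z\le5\epsilon$ for all $z\in Z$, which means $\Delta_i\in5\epsilon Z^\circ$.

Since $\operatorname{vol}Z\ge\frac12(\rho/2)^d\omega$, (F7) gives $\operatorname{vol}Z^\circ\le2(2/\rho)^d\omega$. The vectors $\Delta_i$ are the rows of $S(W'-W)$, and multiplication by $S$ on $\mathbb R^{n\times d}$ has Jacobian $|\det S|^d$. Therefore

$$\operatorname{vol}\Omega_g\le|\det S|^{-d}\,2^n\,(10\epsilon/\rho)^{nd}\,\omega^n. \tag{6}$$

**Completing the proof.** At most $2^N$ cells cover $\Omega$. Comparing (3) with (6) and taking $(nd)$-th roots gives

$$10\epsilon/\rho^2\ge4^{-1/d}\,|\det S|^{1/n}\,2^{-N/(nd)}.\qquad\blacksquare$$

## Appendix C. Proof of Lemma 2: From spectral tails to determinants

Let $A$ be $M\times M$, and write $\tau=\tau_n(A)$. By the Cauchy–Binet formula,

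$$\sum_{|I|=|J|=n}\det(A_{IJ})^2=\frac1{n!}\sum_{i_1,\dots,i_n\text{ distinct}}\sigma_{i_1}^2\cdots\sigma_{i_n}^2\ge\frac{(\tau M^2)^n}{n!}.$$

For the inequality, sum over one index at a time. At most $n-1$ values are excluded at each step, so each sum is at least $\sum_{i\ge n}\sigma_i^2=\tau M^2$.

The left side has at most $M^{2n}/(n!)^2$ terms. One of them is therefore at least $n!\,\tau^n\ge(n\tau/e)^n$. ∎

## Appendix D. Proof of Lemma 3: Products of majorities

**The matrix.** Index the rows and columns by $a=(a^1,\dots,a^\ell)\in(\{\pm1\}^r)^\ell$, so that $M=2^{r\ell}$. Define the unit vectors

$$x_a=u_a=r^{-\ell/2}\,a^1\otimes\dots\otimes a^\ell.$$

Then $u_a^\top u_{a'}=r^{-\ell}\prod_t\langle a^t,a'^t\rangle$, and every factor in the product is an odd integer. So $A_{aa'}=\operatorname{sign}(u_a^\top u_{a'})$ has margin $r^{-\ell}$.

We have $A_{aa'}=H(a\odot a')$, where $\odot$ is the coordinatewise product and $H(z)=\prod_t\mathrm{Maj}_r(z^t)$. The Walsh characters diagonalize $A$. Hence the numbers $\sigma_i^2/M^2$ are the squared Fourier coefficients

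$$\widehat H(I)^2=\prod_{t=1}^\ell\widehat{\mathrm{Maj}}_r(I_t)^2,\qquad I=(I_1,\dots,I_\ell),\quad I_t\subseteq[r].$$

By Parseval's identity, these numbers form a product probability distribution on the tuples $I$.

**One majority.** Write $r=2p+1$ and $\beta_p=4^{-p}\binom{2p}p$. By [21, Thm. 5.19], the Fourier coefficient of $\mathrm{Maj}_r$ on a set of odd size $j=2q+1$ has absolute value $\beta_p\binom pq/\binom{2p}{2q}$. The total squared weight at level $j$ is therefore

$$\binom rj\,\beta_p^2\,\binom pq^2\Big/\binom{2p}{2q}^2=\frac rj\,\beta_p\,\beta_q\,\beta_{p-q}\ge(2j)^{-3/2}.$$

Here we used $\beta_{p-q}\ge\beta_p$ and $\beta_s\ge(4s+2)^{-1/2}$ for all $s\ge0$. The interval $[k,3k)$ contains $k$ odd integers. These levels have total weight at least $k(6k)^{-3/2}\ge1/(15\sqrt k)$.

**The product.** Let $\mathcal I$ be the set of tuples with $|I_t|\in[k,3k)$ for some $t$. Its weight is at least

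$$1-\Big(1-\frac1{15\sqrt k}\Big)^\ell\ge\frac1{30}\min\Big\{1,\frac\ell{\sqrt k}\Big\}.$$

By symmetry and Parseval's identity, $\widehat{\mathrm{Maj}}_r(I_t)^2\le\binom r{|I_t|}^{-1}$. Since $3k\le r-k$, each tuple in $\mathcal I$ has weight at most $\binom rk^{-1}$. Discarding the $n-1$ largest singular values thus removes at most

$$n\binom rk^{-1}\le\frac1{60\sqrt k}\le\frac1{60}\min\Big\{1,\frac\ell{\sqrt k}\Big\}$$

from the weight of $\mathcal I$. The remaining weight is a lower bound for $\tau_n(A)$. ∎

## Appendix E. Proof of Theorem 1: Minimax lower bound

Put $L_*=\log m_*(d)=\log^2d/\log\log d$, $L=\max\{L_*,\log m\}$ and $\kappa=(L_*/L)^3$. Both claims amount to $\mathcal R\ge c\kappa\Phi$.

**Choosing the activation patterns.** We first find a sign matrix $A$ with margin $\gamma$ in $\mathbb R^d$ such that

$$\rho_m^2\sqrt{\tau_m(A)}\ge c\kappa. \tag{7}$$

When $d$ is below an absolute constant, there are finitely many pairs $(m,d)$ to consider. For these, use the $m\times m$ matrix $\operatorname{sign}(i-j+\frac12)$, which is nonsingular and has positive margin in the plane. From now on $d$ is large. In particular, $L$ is large and $L_*\le d^{1/24}$.

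*Case 1: $L\le d^{1/6}$.* Apply Lemma 3 with

$$k=\lceil2L/\log L\rceil,\qquad r=4k^2+1,\qquad \ell=\Big\lfloor\frac{\log d}{3\log r}\Big\rfloor.$$

Here $r\le L^2\le d^{1/3}$, so $\ell\ge1$ and $\ell\ge\log d/(12\log L)$. Since $k\log k\ge L$, we have $\binom rk\ge(4k)^k\ge60\sqrt k\,m$.

The dimension is $r^\ell\le d^{1/3}$, and the margin satisfies $\gamma^2d\ge d^{1/3}\ge8\ln(4m)$. Hence $\rho_m=1$. Moreover,

$$\frac{\ell^2}k\ge c\,\frac{\log^2d}{L\log L}=c\,\frac{L_*}L\cdot\frac{\log\log d}{\log L}\ge c\Big(\frac{L_*}L\Big)^2.$$

The last step uses $\log L_*\le2\log\log d$ and $\log L/\log L_*\le L/L_*$. Thus $\tau_m(A)\ge cL_*/L$, which implies (7).

*Case 2: $d^{1/6}<L\le d/5$.* Apply Lemma 3 with $k=\lceil L\rceil$, $r=4k+1\le d$ and $\ell=1$. Then $\binom rk\ge4^k\ge60\sqrt k\,m$. We obtain $\tau_m(A)\ge cL^{-1/2}$ and $\rho_m\ge c/L$. The left side of (7) is therefore at least $cL^{-9/4}$. This is at least $c\kappa$, because $L_*^3\le d^{1/8}\le L^{3/4}$.

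**Reducing to Lemma 1.** Let $n=\min\{m,\lceil mB\rceil\}$ and $q=\lfloor m/n\rfloor\ge m/(2n)$. Take any $W\in\mathbb R^{n\times d}$ with rows of norm at most 2. Form a network $f$ from $q$ copies of each row $w_j/(2\sqrt m)$, with all signs $+1$, and pad it with zero neurons. Then $f\in\mathcal F_{m,d}$ and

$$f(x)+f(-x)=\frac q{2\sqrt m}\,F_W(x).$$

A network code with error $\epsilon$ thus gives at most $2^{mdB}$ functions that approximate every such $F_W$ within $4\sqrt m\,\epsilon/q\le8n\epsilon/\sqrt m$.

Apply Lemma 1 to the $n\times n$ submatrix of $A$ given by Lemma 2. Since $\rho_n\ge\rho_m$ and $\tau_n\ge\tau_m$, (7) yields

$$\epsilon\ge c\kappa\sqrt{m/n}\;2^{-mB/n}.$$

If $B\ge1$, then $n=m$ and $\Phi\le2\cdot2^{-B}$. If $B<1$, then $2^{-mB/n}\ge\frac12$ and $m/n\ge\frac12\min\{m,1/B\}\ge\frac12\Phi^2$. In both cases $\epsilon\ge c\kappa\Phi$. ∎

## Appendix F. Proof of Proposition 1: Shared neuron codebooks

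For $0<t\le1$, the fraction of the unit sphere within distance $t$ of a line through the origin is

$$\int_0^t\frac{s^{d-2}\,ds}{\sqrt{1-s^2}}\Big/\int_0^1\frac{s^{d-2}\,ds}{\sqrt{1-s^2}}\le t^{d-1}.$$

The inequality follows by rescaling $s$ in the numerator. Take $t=\frac12\,2^{-Bd/(d-1)}$. A union bound gives a unit vector $w$ such that every $v\in\mathcal C$ has a component of norm at least $t$ orthogonal to $w$.

Let all $m$ rows equal $w/\sqrt m$, so that $f=\sqrt m\,\phi_w$. If $\sum_j\lambda_j<\sqrt m/2$, the error at $x=w$ exceeds $\sqrt m/2$. Otherwise, let $x$ be uniform on the unit sphere of $w^\perp$. Then $f(x)=0$, while $\mathbb E(v_j^\top x)_+\ge ct/\sqrt d$ for every $j$. Hence $\|f-g\|_\infty\ge\mathbb Eg(x)\ge ct\sqrt{m/d}$. ∎

## Appendix G. Proof of Theorem 2: MSQ guarantee

The main estimate bounds a randomly signed perturbation of a network by the operator norm of the change in its weights.

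**Lemma 4.** *For $U,G\in\mathbb R^{n\times d}$ with rows $u_j^\top$ and $g_j^\top$,*

$$\mathbb E\Big\|\sum_j\eta_j(\phi_{u_j+g_j}-\phi_{u_j})\Big\|_\infty\le C\sqrt{\min\{n,d\}}\;\|G\|_{op}.$$

*Proof.* Put $v=\min\{n,d\}$, and assume $G\ne0$. We have

$$\phi_{u_j+g_j}(x)-\phi_{u_j}(x)=\int_0^1\mathbf 1\{(u_j+tg_j)^\top x>0\}\;g_j^\top x\,dt.$$

Fix $t$, and let $\mathcal J$ be the family of sets $\{j:(u_j+tg_j)^\top x>0\}$ for $x\in\mathbb B$. It has VC dimension at most $v$. After integrating over $t$, it suffices to show

$$\mathbb E\max_{J\in\mathcal J}\Big\|\sum_{j\in J}\eta_jg_j\Big\|_2\le C\sqrt v\,\|G\|_{op}. \tag{8}$$

Take a $\frac12$-net of the unit sphere of the row space of $G$, with at most $5^v$ points. The maximum in (8) is at most $2\max_zX_z$, where $z$ runs over the net and

$$X_z=\max_{J\in\mathcal J}\sum_{j\in J}\eta_j\,g_j^\top z.$$

Apply (F3) with $\mu(j)=(g_j^\top z)^2/\|Gz\|_2^2$, and then (F2). This gives $\mathbb EX_z\le C\sqrt v\,\|Gz\|_2$.

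Changing $\eta_j$ changes $X_z$ by at most $2|g_j^\top z|$. By the bounded differences inequality, $X_z-\mathbb EX_z$ is sub-Gaussian with variance proxy $\|Gz\|_2^2\le\|G\|_{op}^2$. Therefore

$$\mathbb E\max_zX_z\le C\sqrt v\,\|G\|_{op}+\sqrt{2v\ln5}\,\|G\|_{op},$$

which proves (8). ∎

**Counting the bits.** The entries of $W$ have total absolute value at most $\sqrt d\,V=2^bhnd$. The integers $a$ at level 0 therefore satisfy $\sum|a|\le nd(2^b+1)$, and they take at most

$$nd(b+2)+\sum\lfloor|a|/2^b\rfloor\le nd(b+4)$$

bits. The signs and levels take $2n+\sum_jT_j\le4n$ bits. The differences take $3d\sum_jT_j\le6nd$ bits. The total is at most $nd(b+12)$, and shorter messages are padded to this length.

Since $\mathbb ET_j=1$, a draw of the levels is accepted with probability at least $\frac12$. At most $3nd$ coordinates are rounded. This gives the operation count.

**Bounding the error.** Conditioning on acceptance at most doubles the expected error, so we may analyze unconditioned levels $T_j$. Define independent roundings $w_j^{(i)}$ for all $i\ge0$, independently of the levels, and put

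$$\psi_{ij}=s_j\big(\phi_{w_j^{(i)}}-\phi_{w_j^{(i-1)}}\big),\qquad\xi_{ij}=\mathbf 1\{T_j\ge i\}.$$

Since $w_j^{(i)}\to w_j$ geometrically, telescoping and (1) give the uniformly convergent series

$$\tilde f-f=\sum_{i\ge1}Y_i,\qquad Y_i=\sum_j(2^i\xi_{ij}-1)\,\psi_{ij}.$$

Fix $i$. Given the roundings, the functions $2^i\xi_{ij}\psi_{ij}$ are independent over $j$ and have means $\psi_{ij}$. By (F1),

$$\mathbb E\|Y_i\|_\infty\le2^{i+1}\,\mathbb E\Big\|\sum_{j:\,T_j\ge i}\eta_j\psi_{ij}\Big\|_\infty.$$

Now condition on the levels, and let $n_i$ be the number of terms in this sum. The corresponding rows $w_j^{(i)}-w_j^{(i-1)}$ form an $n_i\times d$ matrix with independent mean-zero entries bounded by $2^{1-i}h$. Apply Lemma 4 for fixed roundings, and then average over the roundings using (F4). The conditional expectation of the norm on the right is at most

$$C\sqrt{\min\{n_i,d\}}\;2^{-i}h\,(\sqrt{n_i}+\sqrt d)\le C\,2^{-i}h\sqrt{n_id}.$$

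Since $\mathbb E\sqrt{n_i}\le\sqrt{n2^{-i}}$, we obtain $\mathbb E\|Y_i\|_\infty\le C2^{-i/2}h\sqrt{nd}$. Summing over $i$ gives

$$\mathbb E\|f-\tilde f\|_\infty\le Ch\sqrt{nd}=C\,2^{-b}\,V/\sqrt n.\qquad\blacksquare$$

## Appendix H. Proofs of Theorem 3 and its corollaries

The network $f_n$ in (2) has mean $f$, and its row norms sum to $V_0$. By (F1) and (F5), $\mathbb E\|f-f_n\|_\infty\le4V_0/\sqrt n$. Combining this with Theorem 2 for $b=0$ shows that

$$\text{any network with }V_0\le V\text{ can be encoded in }12nd\text{ bits with error at most }CV/\sqrt n. \tag{9}$$

**Theorem 3.** Take $V=\sqrt m$, and note that $4^B-1\le CB$ for $B\le12$.

- If $B\ge12$, apply Theorem 2 with $n=m$ and $b=\lfloor B\rfloor-12$. The error is at most $C2^{-B}$.
- If $12/m\le B<12$, apply (9) with $n=\lfloor mB/12\rfloor$. The error is at most $C/\sqrt B$.
- If $B<12/m$, output the zero function. The error is at most $\sqrt m$.

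In each case the error is at most $C\Phi(m,B)$. ∎

**Corollary 1.** Let $c_1$ be the constant of Theorem 1. If $\mathcal R(m,d,B)\le\epsilon<c_1\sqrt m$, then $c_1(4^B-1)^{-1/2}\le\epsilon$. This is the lower bound. The upper bound follows by solving $C(4^B-1)^{-1/2}=\epsilon$ for $B$. ∎

**Corollary 2.** For the upper bound, apply (9) with $V=1$ and $n=\lceil C/\epsilon^2\rceil$. The resulting finite union of closed balls contains all finite convex combinations, and hence their closure.

For the lower bound, Theorem 1 gives a constant $0<c_2\le1$ with $\mathcal R(m,d,1)\ge c_2$ for all $m\le m_*(d)$. Take $m=\lfloor c_2^2/(4\epsilon^2)\rfloor$, which lies between 1 and $m_*(d)$. The class $m^{-1/2}\mathcal F_{m,d}$ is contained in $\mathcal V_d$. Covering it with $2^{md}$ balls requires radius at least $c_2/\sqrt m\ge2\epsilon$. Hence $\log\mathcal N(\mathcal V_d,\epsilon)>md\ge cd/\epsilon^2$. ∎

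## Appendix I. Proof of Theorem 4: Polynomial correction

If $d$ is bounded or $\log m\le\sqrt d$, the claim follows from Theorem 3. Otherwise, set

$$K=\Big\lfloor\frac{\log m}{2\log(d+1)}\Big\rfloor,\qquad b=\lceil\log d\rceil,\qquad n=\Big\lfloor\frac m{2(b+12)}\Big\rfloor.$$

Then $2\le K\le d$ and $m/n\le C\log d$. The space $\mathcal P$ of polynomials of degree at most $K$ on $\mathbb B$ has dimension at most $(d+1)^K\le\sqrt m$.

By Jackson's theorem, there is a univariate polynomial $P$ of degree at most $K$ such that $R(t)=t_+-P(t)$ satisfies $|R|\le C/K$ on $[-1,1]$. By Markov's inequality, $\max|P'|\le K^2\max|P|$ on this interval, so $R$ is $CK^2$-Lipschitz there. Both results are in [22].

**Splitting the sampling error.** Draw $f_n$ as in (2). Substituting $t_+=P(t)+R(t)$ into each normalized neuron gives $f-f_n=\pi+\zeta$. Here $\pi\in\mathcal P$, $\|\pi\|_\infty\le C\sqrt m$, and

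$$\zeta(x)=V_0\Big(\mathbb E\big[s_{J_1}R(\bar w_{J_1}^\top x)\big]-\frac1n\sum_ls_{J_l}R(\bar w_{J_l}^\top x)\Big).$$

The vectors $(R(\bar w_{J_l}^\top x))_{l\le n}$, for $x\in\mathbb B$, have norm at most $C\sqrt n/K$. By the Lipschitz bound, they have a $\delta\sqrt n$-cover of size at most $(1+CK^2/\delta)^d$. Hence (F1) and (F2) give

$$\mathbb E\|\zeta\|_\infty\le C\sqrt{\frac mn}\int_0^{C/K}\sqrt{d\ln(2+CK^2/\delta)}\;d\delta\le C\,\frac{\sqrt d\,\log d}K.$$

Fix a sample for which $\|\zeta\|_\infty$ satisfies this bound.

**Encoding.** Encode $f_n$ by Theorem 2 with $V=\sqrt m$. This takes at most $md/2$ bits and has error at most $C\sqrt{\log d}/d$.

Next encode $\pi$ to within $1/d$, using a net of the ball of radius $C\sqrt m$ in $(\mathcal P,\|\cdot\|_\infty)$. The usual volume bound shows that this takes at most $1+\sqrt m\,\log(1+Cd\sqrt m)\le md/2$ bits.

The decoder adds the two decoded functions. Since $K\le d$, the total error is at most

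$$C\,\frac{\sqrt d\,\log d}K\le C\,\frac{\sqrt d\,\log^2d}{\log m}.\qquad\blacksquare$$
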